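\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Totally positive bases of binomial type from univalent functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard criteria for the total positivity of polynomial bases of binomial type rest on P\'olya frequency sequences, whose generating functions are meromorphic with only real zeros and poles. This work shows that the total positivity of such bases is far less rigid. Let $c$ be the inverse of $w/(1+w)^2$, and let $f$ be any univalent function in the unit disc with real coefficients, $f(0)=0$ and $f'(0)>0$. For $0<\rho\le e^{-\pi}$, the bases generated by $\exp(xf(\rho c(t)))$ are strictly totally positive on $(0,\infty)$ in every degree. The constant $e^{-\pi}$ is the best possible for this class of functions. It follows that the series generating totally positive bases of binomial type generate, under composition, exactly the group of convergent real series with $f(0)=0<f'(0)$, and that a single deformation of Abel type turns the basis of every such series into a totally positive one. An extension to Sheffer bases, without an explicit constant, is also given. The main tool is a sharp theorem on interpolation by harmonic polynomials on level curves.
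\end{abstract}

\section{Introduction}

Let $f(t)=a_1t+a_2t^2+\cdots$ be a real formal power series with $a_1>0$. We call it a \emph{delta series}. The polynomials defined by
\begin{equation}\label{eq:gen}
e^{xf(t)}=\sum_{n\ge0}p_n(x)\frac{t^n}{n!}
\end{equation}
form a sequence of \emph{binomial type}, and every real sequence of binomial type with positive leading coefficients arises in this way. The monomials correspond to $f(t)=t$, the rising factorials to $-\log(1-t)$ and the Touchard polynomials to $e^t-1$. The inverse of $ue^{\alpha u}$ gives the Abel polynomials
\[
A_n^\alpha(x)=x(x-\alpha n)^{n-1}=x\,e^{-n\alpha D}x^{n-1},\qquad D=\frac{d}{dx}.
\]
They are the model for the general case (cf.\ \cite{RST}). Indeed, if the compositional inverse of $f$ is written as $f^{-1}(u)=u/M(u)$, then Lagrange inversion gives
\begin{equation}\label{eq:transfer}
p_n(x)=x\,M(D)^n x^{n-1},\qquad n\ge1 .
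\end{equation}

A totally positive basis diminishes variation, and its collocation matrices have the bidiagonal factorizations on which the accurate algorithms of \cite{Koev} operate. This has motivated the study of bases of binomial type one family at a time. Touchard bases are treated in \cite{MPR}. Khiar, Mainar, Royo-Amondarain and Rubio \cite{KMRR} factorize the coefficient matrix of the Abel and $q$-Abel bases and show that it is totally positive exactly when $\alpha\le0$; see \cite{Sokal,Gilmore} for the related forest matrices. Behind these examples lies a general question: which series $f$ give totally positive bases on $(0,\infty)$ in every degree?

For Appell sequences, that is, for triangular Toeplitz matrices, the answer is classical and very restrictive \cite{AESW}. The generating function must be a \emph{P\'olya frequency} (PF) series,
\[
Ct^ke^{\gamma t}\prod_j\frac{1+\alpha_jt}{1-\beta_jt},\qquad C>0,\quad \alpha_j,\beta_j,\gamma\ge0,\quad \sum_j(\alpha_j+\beta_j)<\infty .
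\]
To our knowledge, the general criteria available for binomial type all reduce to this class. Total positivity holds if $f$ is PF \cite{Karlin,CW,MMW}, if $f'$ is PF \cite{CFR}, if $f=tA(f)$ with $A$ PF \cite{CLW}, or if $f'=A(f)$ with $A$ PF \cite{PS,Sokal,Zhu}, and it is preserved by composition. It is known that PF conditions are not necessary for Riordan arrays (see \cite{Slowik}). On the other hand, Simon's solution \cite{Simon} of a problem of Karlin points towards rigidity: in the continuous analogue of \eqref{eq:gen}, a positive stable semigroup is totally positive only when its index is the reciprocal of an integer.

In this paper we prove that there is no such rigidity in general. Suppose that $f$ is univalent in the unit disc, with no further condition on its coefficients, zeros or singularities. We show that $\widehat p_0=1$ and
\begin{equation}\label{eq:hat}
\widehat p_n(x)=\sum_{k=1}^n\frac{(n-1)!}{(k-1)!}\binom{2n}{n-k}\rho^k\,p_k(x),\qquad n\ge1,
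\end{equation}
form strictly totally positive bases of binomial type on $(0,\infty)$ whenever $0<\rho\le e^{-\pi}$, and that for each larger $\rho$ this fails for some such $f$. For a fixed degree, total positivity for small $\rho$ follows from continuity. The point is that one value of $\rho$ serves for all degrees at once.

Two consequences describe the size of the totally positive class. First, it generates the whole group of convergent delta series, whereas a quotient of PF series is always meromorphic with real zeros and poles. Second, for every convergent $f$ the polynomials $x(1+\lambda D)^{2n}(p_n(x)/x)$ form strictly totally positive bases once $\lambda$ is large. Thus the behaviour of the Abel polynomials for $\alpha\le 0$ has a counterpart for all convergent sequences of binomial type, provided that the shift operator is replaced by a quadratic one.

The proofs depend on a fact about interpolation by harmonic polynomials, a subject studied by Walsh for circles and ellipses \cite{Walsh} and by Curtiss for more general curves \cite{Curtiss1,Curtiss2}. The use of Faber polynomials for that problem is taken from Curtiss. We need unique solvability for every degree and every choice of nodes, and we obtain it on the level curves of parameter at least $3+2\sqrt2$ of an arbitrary continuum. This constant is also sharp.

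Section \ref{sec:not} fixes the notation and collects the results that we quote. Section \ref{sec:harm} treats harmonic interpolation. Section \ref{sec:main} proves the total positivity of \eqref{eq:hat} and its consequences, and Section \ref{sec:sharp} proves that both constants are optimal. Sheffer bases and convolution semigroups are considered in Section \ref{sec:sheffer}, and examples are given in Section \ref{sec:ex}.

\section{Notations and auxiliary results}\label{sec:not}

A matrix or kernel is \emph{totally positive} (TP) when none of its minors is negative, and \emph{strictly totally positive} (STP) when all of them are positive. A basis is TP or STP on an interval when its collocation matrices at increasing nodes of the interval have that property. We use the following tests of Cryer (see \cite{Cryer}, \cite{Ando} and Chapter 2 of \cite{Pinkus}).

\begin{theorem}\label{thm:cryer}
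Let $L$ be a nonsingular lower triangular matrix. Each of the following conditions implies that $L$ is TP.
\begin{enumerate}
\item[a)] For every $m$, all minors of order $m$ in the first $m$ columns are nonnegative.
\item[b)] For every $m$, all minors formed by $m$ consecutive rows and the first $m$ columns are positive.
\end{enumerate}
\end{theorem}

The tests apply to infinite matrices through their leading sections. For a delta series $f$ put
\[
L(f):=\big([t^i]f^j\big)_{i,j\ge1},\qquad
\Delta_{n,m}(f):=\det\big([t^{n+i}]f^j\big)_{1\le i,j\le m},\quad n\ge0,\ m\ge1 .
\]
We say that \emph{$f$ is TP} if $L(f)$ is TP. Since $L(f\circ g)=L(g)L(f)$, the TP series form a semigroup under composition. It contains the dilations $t\mapsto\lambda t$, $\lambda>0$.

\begin{proposition}\label{prop:basic}
Let $f$ be a delta series and let $(p_n)$ be given by \eqref{eq:gen}.
\begin{enumerate}
\item[a)] The bases $(p_0,\dots,p_n)$ are all TP on $(0,\infty)$ if and only if $f$ is TP. In that case they are STP on $(0,\infty)$, their Wronskian matrices at $x\ge0$ are TP, and their Gram matrices in $L^2(0,1)$ are STP.
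\item[b)] If $f$ is TP, then it has a positive radius of convergence.
\end{enumerate}
\end{proposition}

\begin{proof}
a) The coefficient matrix of the basis is $L_n=(\frac{i!}{j!}[t^i]f^j)_{0\le i,j\le n}$, and these matrices are all TP exactly when $f$ is. As in Section 4 of \cite{KMRR}, the collocation, Wronskian and Gram matrices are $VL_n^T$, $WL_n^T$ and $L_n\mathcal HL_n^T$. Here the Vandermonde matrix $V$ and the Hilbert matrix $\mathcal H$ are STP, and the Wronskian matrix $W$ of the monomials is TP. If $f$ is TP, the Cauchy--Binet formula gives the assertions. Conversely, divide a collocation minor of order $m$ by the Vandermonde determinant of its nodes and let the nodes tend to $0$. The limits are the minors of $L_n$ in the first $m$ columns, so Theorem \ref{thm:cryer} a) applies.

b) All $a_n$ are nonnegative, and the minor of $L(f)$ in rows $2,n$ and columns $1,2$ gives $a_1^2a_n\le a_2\sum_{i=1}^{n-1}a_ia_{n-i}$. Comparison with the recurrence of the Catalan numbers yields $a_n\le a_1(4a_2/a_1)^{n-1}$.
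\end{proof}

We write $\T$ for the unit circle, and \emph{univalent} means analytic and injective. The function $\kappa(w):=w/(1+w)^2$ maps the unit disc conformally onto $\mathbb C\setminus[1/4,\infty)$. Its inverse is the Catalan series
\begin{equation}\label{eq:c}
c(t)=\frac{1-2t-\sqrt{1-4t}}{2t}=t+2t^2+5t^3+\cdots,\qquad [t^n]c^k=\frac kn\binom{2n}{n-k}.
\end{equation}

Let $\chi(z)=bz+b_0+b_1z^{-1}+\cdots$, $b>0$, be univalent in $|z|>r$. Its \emph{Faber polynomials} $F_j$ have degree $j$ and leading coefficient $b^{-j}$, and they satisfy
\begin{equation}\label{eq:faber}
F_j(\chi(z))=z^j+\sum_{k\ge1}\beta_{jk}z^{-k},\qquad |\beta_{jk}|\le j\,r^{j+k},\qquad j\ge1 .
\end{equation}
The bound is a weak form of the Grunsky inequalities. Moreover, for large $z$ and $\zeta$,
\begin{equation}\label{eq:grunsky}
\log\frac{\chi(z)-\chi(\zeta)}{b(z-\zeta)}=-\sum_{j,k\ge1}\frac{\beta_{jk}}{j}z^{-j}\zeta^{-k},\qquad
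\frac1{\chi(z)-a}=\sum_{j\ge1}\frac{F_j'(a)}{j}z^{-j}.
\end{equation}
These facts are in Chapter 3 of \cite{Pom}. If $\chi$ has real coefficients, so do the $F_j$.

Finally, let $\mu(r)$, $0<r<1$, be the modulus of the ring $\{|z|>1\}\setminus[1/r,\infty)$, normalized so that $1<|w|<R$ has modulus $\log R$. The function $\mu$ decreases continuously and strictly from $\infty$ to $0$. By Gr\"otzsch's theorem, a ring that separates $\T$ from $\infty$ and from a point of absolute value $1/r$ has modulus at most $\mu(r)$. Also, $\mu(1/\sqrt2)=\pi/2$ and $\mu(r)=2\mu(2\sqrt r/(1+r))$ (see Chapter II of \cite{LV}). Hence the number $r_0:=3-2\sqrt2$ satisfies
\begin{equation}\label{eq:r0}
\frac{r_0}{(1-r_0)^2}=\frac14,\qquad \mu(r_0)=\pi .
\end{equation}

\section{Interpolation by harmonic polynomials on level curves}\label{sec:harm}

We begin with a bound for trigonometric interpolation that does not depend on the nodes.

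\begin{lemma}\label{lem:interp}
Fix $2n+1$ distinct points of $\T$. For an integer $k$ with $|k|>n$, let $\sum_{j=-n}^n\ell_{k,j}z^j$ interpolate $z^k$ at these points. Then
\[
|\ell_{k,j}|\le\frac{(|k|+n)!}{(|k|-n-1)!\,(n+j)!\,(n-j)!\,|k-j|}.
\]
\end{lemma}

\begin{proof}
By Cramer's rule, $\ell_{k,j}$ is a quotient of two generalized Vandermonde determinants. The denominator has exponents $-n,\dots,n$, and in the numerator $j$ is replaced by $k$. Up to a factor of absolute value one, this quotient is a Schur polynomial in the nodes. Schur polynomials have nonnegative coefficients, so $|\ell_{k,j}|$ is at most the value of that polynomial at $(1,\dots,1)$. By Weyl's dimension formula this value is
\[
\prod_{-n\le l\le n,\ l\ne j}\frac{|k-l|}{|j-l|},
\]
which is the stated bound.
\end{proof}

Let $\Theta_m:=\{\theta\in\mathbb R^m:0<\theta_1<\dots<\theta_m<\pi\}$ and $\tau(\theta):=2+2\cos\theta$. Since $\sin j\theta/\sin\theta$ is a monic polynomial of degree $j-1$ in $\tau(\theta)$, we have
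\begin{equation}\label{eq:Sigma}
\Sigma(\theta):=\det(\sin j\theta_l)_{1\le j,l\le m}=\det\big(\tau(\theta_l)^{j-1}\sin\theta_l\big)_{1\le j,l\le m}.
\end{equation}
In particular, $\Sigma$ has the constant sign $(-1)^{m(m-1)/2}$ on $\Theta_m$.

\begin{proposition}\label{prop:cheb}
Let $\varphi_j(z)=z^j+\sum_{k\ge1}\beta_{jk}z^{-k}$, $j\ge1$, where the $\beta_{jk}$ are any complex numbers with $|\beta_{jk}|\le r_0^k$.
\begin{enumerate}
\item[a)] If $U=u_0+\re\sum_{j=1}^nu_j\varphi_j$, with $u_0\in\mathbb R$ and $u_1,\dots,u_n\in\mathbb C$, vanishes at $2n+1$ points of $\T$, then all the $u_j$ are zero.
\item[b)] If the $\beta_{jk}$ are real, then $\det(\im\varphi_j(e^{\ii\theta_l}))_{1\le j,l\le m}$ is nonzero on $\Theta_m$ and has the sign of $\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Put $A=\sum_{j=1}^n|u_j|$ and $d_k=\sum_{j=1}^nu_j\beta_{jk}$, so that $|d_k|\le Ar_0^k$. On $\T$,
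\[
2U=2u_0+\sum_{j=1}^n(u_jz^j+\bar u_jz^{-j})+\sum_{k\ge1}(\bar d_kz^k+d_kz^{-k}).
\]
The Laurent polynomial of degree $n$ that interpolates $2U$ at its $2n+1$ zeros is identically zero. Its coefficient of $z^j$ gives
\begin{equation}\label{eq:coef}
u_j+\bar d_j+\sum_{k>n}(\bar d_k\ell_{k,j}+d_k\ell_{-k,j})=0,\qquad 1\le j\le n .
\end{equation}
For $k>n$ we have $\frac1{k-j}+\frac1{k+j}\le\frac{2n+2}{(n+1-j)(n+1+j)}$. We also have
\begin{equation}\label{eq:negbin}
\sum_{k>n}\frac{(k+n)!}{(k-n-1)!}\,r^k=(2n+1)!\left(\frac{r}{(1-r)^2}\right)^{n+1},\qquad 0<r<1 .
\end{equation}
So Lemma \ref{lem:interp}, \eqref{eq:r0} and \eqref{eq:coef} give
\[
|u_j|\le A\left(r_0^j+\frac1{4^{n+1}}\binom{2n+2}{n+1+j}\right).
\]
Summing over $j$, we obtain $A\le A\big(\frac{r_0}{1-r_0}+\frac12\big)\le\frac34A$. Hence $A=0$, and then $u_0=0$.

b) If the determinant vanished, a nontrivial real combination of $\im\varphi_1,\dots,\im\varphi_m$ would vanish at the $2m+2$ points $\pm1$, $e^{\pm\ii\theta_l}$, contrary to a). The same is true with $s\beta_{jk}$ in place of $\beta_{jk}$, for $0\le s\le1$. At $s=0$ the determinant is $\Sigma(\theta)$.
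\end{proof}

\begin{theorem}\label{thm:harm}
Let $\chi(z)=bz+b_0+b_1z^{-1}+\cdots$ be univalent in $|z|>r_0$. Then, for every $n$, a nonzero real harmonic polynomial of degree at most $n$ has at most $2n$ zeros on the curve $\chi(\T)$. Equivalently, interpolation by such polynomials at any $2n+1$ distinct points of the curve is uniquely solvable.
\end{theorem}

\begin{proof}
The polynomial can be written as $u_0+\re\sum_{j=1}^nu_jF_j$. By \eqref{eq:faber} and the inequality $jr_0^j\le1$, Proposition \ref{prop:cheb} applies to $\varphi_j=F_j\circ\chi$.
\end{proof}

After rescaling $z$, the theorem covers every level curve $|\Phi|=R\ge3+2\sqrt2$ of the exterior conformal map $\Phi$ of a nondegenerate continuum.

\section{Total positivity of bases of binomial type}\label{sec:main}

To apply Proposition \ref{prop:cheb}, we must pass from the interior conformal map of a curve to the exterior one.

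\begin{lemma}\label{lem:conf}
Let $H$ be a delta series that is univalent in $|w|<R$, where $R>1$, and define $r$ by $\mu(r)=\log R$. Let $\chi(z)=bz+\cdots$, $b>0$, map $|z|>1$ conformally onto the exterior of $H(\T)$. Then $\chi$ has real coefficients and extends univalently to $|z|>r$. Moreover, $H(e^{\ii\theta})=\chi(e^{\ii\vartheta})$, where $\vartheta$ is an odd analytic function of $\theta$ with positive derivative that maps $[0,\pi]$ onto itself.
\end{lemma}

\begin{proof}
The map $\omega:=\chi^{-1}\circ H$ sends $\T$ onto $\T$. It sends $1<|w|<R$ conformally onto a ring whose complementary components are the closed unit disc and a continuum $E$ containing $\infty$. For finite $z\in E$, Gr\"otzsch's theorem gives $\log R\le\mu(1/|z|)$, that is, $|z|\ge1/r$. By reflection, $\omega$ extends to a conformal map of $1/R<|w|<R$ onto a domain that contains $r<|z|<1/r$. The formula $\chi=H\circ\omega^{-1}$ then continues $\chi$ across $\T$. It maps $r<|z|<1$ injectively into the interior of $H(\T)$, so the continuation is univalent.

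The curve $H(\T)$ is symmetric about the real axis, so $\chi$ has real coefficients. Both $H$ and $\chi$ preserve the sign of the imaginary part, and $\omega$ preserves the orientation of $\T$. This gives the statement about $e^{\ii\vartheta}=\omega(e^{\ii\theta})$.
\end{proof}

Composition with $c$ turns the minors in Theorem \ref{thm:cryer} b) into integrals over $\T$.

\begin{lemma}\label{lem:int}
Let $G_1,\dots,G_m$ have real coefficients and be analytic in a neighbourhood of the closed unit disc. For $n\ge0$,
\begin{equation}\label{eq:int}
\det\big([t^{n+i}]G_j(c(t))\big)_{1\le i,j\le m}
=\Big(\frac2\pi\Big)^m\int_{\Theta_m}\det\big(\im G_j(e^{\ii\theta_l})\big)\,\Sigma(\theta)\prod_{l=1}^m\tau(\theta_l)^n\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
Substitute $t=\kappa(w)$ in Cauchy's formula. Since $1/\kappa(w)=w+2+w^{-1}$, for $n\ge1$ we get
\[
[t^n]G_j(c(t))=-\frac1{2\pi\ii}\int_{\T}G_j(w)\,(w+2+w^{-1})^{n-1}\,d(w+w^{-1})
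=\frac2\pi\int_0^\pi\im G_j(e^{\ii\theta})\,\tau(\theta)^{n-1}\sin\theta\,d\theta .
\]
Now \eqref{eq:int} follows from \eqref{eq:Sigma} and the basic composition formula \cite{Karlin}, which is the integral form of the Cauchy--Binet formula.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $H$ be a delta series that is univalent in $|w|<e^\pi$. Then $\Delta_{n,m}(H\circ c)>0$ for all $n\ge0$ and $m\ge1$. In particular, $H\circ c$ is TP.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:conf} and \eqref{eq:r0}, the exterior map $\chi$ of $H(\T)$ is univalent in $|z|>r_0$. Its Faber polynomials are real, with leading coefficients $b^{-j}$. Therefore
\begin{equation}\label{eq:tofaber}
\det\big(\im H(e^{\ii\theta_l})^j\big)=b^{m(m+1)/2}\det\big(\im F_j(\chi(e^{\ii\vartheta_l}))\big),
\end{equation}
and $\vartheta\in\Theta_m$ whenever $\theta\in\Theta_m$. By \eqref{eq:faber} and Proposition \ref{prop:cheb} b), this determinant has the sign of $\Sigma$. So the integrand of \eqref{eq:int}, with $G_j=H^j$, is positive. Theorem \ref{thm:cryer} b) gives the last assertion.
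\end{proof}

\begin{corollary}\label{cor:hat}
Let the delta series $f$ be univalent in the unit disc, and let $0<\rho\le e^{-\pi}$. Then the polynomials \eqref{eq:hat} are of binomial type, and $(\widehat p_0,\dots,\widehat p_n)$ is STP on $(0,\infty)$ for every $n$. Its Wronskian matrices at $x\ge0$ are TP and its Gram matrix in $L^2(0,1)$ is STP.
\end{corollary}

\begin{proof}
By \eqref{eq:gen} and \eqref{eq:c}, the $\widehat p_n$ are generated by $\exp(xf(\rho c(t)))$. Apply Theorem \ref{thm:main} to $H(w)=f(\rho w)$, and then Proposition \ref{prop:basic}.
\end{proof}

The next theorem identifies the group generated by the TP series and provides the deformation of Abel type.

\begin{theorem}\label{thm:group}
Let $f$ be a delta series, with polynomials $(p_n)$. For $\lambda>0$ put $p_0^{[\lambda]}:=1$ and
\[
p_n^{[\lambda]}(x):=x\,(1+\lambda D)^{2n}\,\frac{p_n(x)}{x},\qquad n\ge1 .
\]
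This sequence is of binomial type, and the following statements are equivalent.
\begin{enumerate}
\item[a)] $f$ has a positive radius of convergence.
\item[b)] $f=f_1\circ f_2^{-1}$ for two TP series $f_1$ and $f_2$.
\item[c)] $f$ belongs to the group generated by the TP series.
\item[d)] There is $\lambda_0$ such that $(p_0^{[\lambda]},\dots,p_n^{[\lambda]})$ is STP on $(0,\infty)$ for all $\lambda\ge\lambda_0$ and all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:transfer}, the $p_n^{[\lambda]}$ are the polynomials of the delta series $f_\lambda$ defined by
\[
f_\lambda^{-1}(u)=\frac{u}{(1+\lambda u)^2M(u)} .
\]
A convergent $f$ is univalent near $0$. For small $\rho>0$, Theorem \ref{thm:main} shows that $f_2=\rho c$ and $f_1=f\circ f_2$ are TP. So a) implies b), and b) clearly implies c). By Proposition \ref{prop:basic}, c) implies a). The same proposition shows that, under d), $f_\lambda$ converges for large $\lambda$, and then so do $M$ and $f$.

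It remains to prove that a) implies d). All limits below are taken as $\lambda\to\infty$ and are locally uniform in $v\in\mathbb C$. We have $g_\lambda(v):=vM(0)/M(v/\lambda)\to v$. Put
\[
k_\lambda(v):=\lambda M(0)f_\lambda^{-1}(v/\lambda)=\frac{g_\lambda(v)}{(1+v)^2}.
\]
Since $\kappa'$ has a simple zero at $1$, the function $k_\lambda$ has a real critical point $v_\lambda\to1$, with critical value $\sigma_\lambda\to1/4$. Thus
\[
B_\lambda(v):=(1+v)^2-g_\lambda(v)/\sigma_\lambda
\]
has a double zero at $v_\lambda$ and tends to $(1-v)^2$. By the maximum principle, $B_\lambda(v)/(v_\lambda-v)^2\to1$. So, on any fixed disc and for large $\lambda$, we can write $B_\lambda=N_\lambda^2$, where $N_\lambda$ is analytic with real coefficients, $N_\lambda(v)\to1-v$ and $N_\lambda(0)=1$. The function
\[
W_\lambda(v):=\frac{1+v-N_\lambda(v)}{1+v+N_\lambda(v)}
\]
vanishes at $0$, tends to $v$, and satisfies $\kappa\circ W_\lambda=k_\lambda/(4\sigma_\lambda)$. For large $\lambda$, its inverse $H_\lambda$ is therefore a delta series that is univalent in $|w|<e^\pi$, and
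\[
f_\lambda(t)=\frac1\lambda\,(H_\lambda\circ c)\Big(\frac{\lambda M(0)}{4\sigma_\lambda}\,t\Big).
\]
Theorem \ref{thm:main} and Proposition \ref{prop:basic} now give d).
\end{proof}

Call a delta series $f$ \emph{stable} if there is $R>0$ such that $H\circ f$ is TP for every delta series $H$ univalent in $|w|<R$. This allows every real analytic perturbation $H$ of the identity with $H(0)=0$ and $|H'-1|<1$ in that disc. Stability can be tested on a single family of perturbations.

\begin{corollary}\label{cor:stable}
A delta series $f$ is stable if and only if $f/(1+\lambda f)^2$ is TP for some $\lambda>0$. The TP series are exactly the delta series that are coefficientwise limits of stable ones.
\end{corollary}

\begin{proof}
The condition is necessary because $w/(1+\lambda w)^2$ is univalent in $|w|<1/\lambda$. Conversely, suppose that $\psi=\kappa(\lambda f)$ is TP. Then $H\circ f=H(c/\lambda)\circ\psi$, so Theorem \ref{thm:main} gives stability with $R=e^\pi/\lambda$. If $f$ is TP, this criterion shows that $c(\lambda f)/\lambda$ is stable, and this series tends to $f$ as $\lambda\to0$. Finally, stable series are TP, and total positivity passes to limits.
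\end{proof}

\section{Optimality of the constants}\label{sec:sharp}

We shall find a negative minor $\Delta_{n,m}$ by letting first $n$ and then $m$ be large. For $k\ge1$ and $1\le l\le m$ define
\[
\Lambda_{kl}:=\frac kl\prod_{1\le s\le m,\ s\ne l}\frac{k^2-s^2}{l^2-s^2}.
\]
By Lagrange's formula, $k^{2i-1}=\sum_l\Lambda_{kl}l^{2i-1}$ for $1\le i\le m$. This means that
\begin{equation}\label{eq:sin}
\sin k\vartheta=\sum_{l=1}^m\Lambda_{kl}\sin l\vartheta+O(\vartheta^{2m+1}),\qquad\vartheta\to0 .
\end{equation}

\begin{lemma}\label{lem:fail}
Let $H$ and $\chi$ be as in Lemma \ref{lem:conf}, let $\beta_{jk}$ be given by \eqref{eq:faber}, and put
\[
X_m:=\Big(\sum_{k\ge1}\beta_{jk}\Lambda_{kl}\Big)_{1\le j,l\le m}.
\]
If $\det(I-X_m)<0$, then $\Delta_{n,m}(H\circ c)<0$ for all large $n$. Moreover, some nonzero real harmonic polynomial of degree at most $m$ has at least $2m+2$ zeros on $H(\T)$.
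\end{lemma}

\begin{proof}
Let $S(\theta):=\det(\im H(e^{\ii\theta_l})^j)/\Sigma(\theta)$. Each $\im H(e^{\ii\theta})^j/\sin\theta$ is an analytic function of $\tau(\theta)\in[0,4]$. So $S$ is a determinant of divided differences and extends continuously to $\overline{\Theta}_m$.

Its value $S(0)$ is the determinant of the Taylor coefficients of $\theta,\theta^3,\dots,\theta^{2m-1}$ in the functions $\im H(e^{\ii\theta})^j$, divided by the corresponding determinant for the functions $\sin j\theta$. Passing to Faber polynomials as in \eqref{eq:tofaber}, and from $\theta$ to $\vartheta$, multiplies the first determinant by a positive number. Since
\[
\im F_j(\chi(e^{\ii\vartheta}))=\sin j\vartheta-\sum_{k\ge1}\beta_{jk}\sin k\vartheta,
\]
formula \eqref{eq:sin} shows that $S(0)$ is a positive multiple of $\det(I-X_m)$. Hence $S(0)<0$.

By \eqref{eq:int}, $\Delta_{n,m}$ is a positive multiple of the mean of $S$ with respect to $\Sigma(\theta)^2\prod_l\tau(\theta_l)^n\,d\theta$. As $n\to\infty$, the normalized measures concentrate at $0$, the only maximum point of $\prod_l\tau(\theta_l)$. So the mean tends to $S(0)$, which proves the first assertion.

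Since $\Delta_{0,m}>0$, the function $S$ also takes positive values, and so it vanishes at some $\theta\in\Theta_m$. Then there is a nonconstant real polynomial $P$ of degree at most $m$ such that $\im P$ vanishes at the points $H(\pm1)$ and $H(e^{\pm\ii\theta_l})$.
\end{proof}

Note that $\Lambda_{kl}=\delta_{kl}$ for $k\le m$. To measure the remaining terms, put
\[
N_m(r):=\sum_{k>m}|\Lambda_{k1}|r^k,\qquad Q(r):=\frac{4r}{(1-r)^2},\qquad 0<r<1 .
\]
The function $Q$ is increasing and $Q(r_0)=1$.

\begin{lemma}\label{lem:Lambda}
For $k>m$ we have $\Lambda_{kl}=(-1)^{m-l}\,l\,|\Lambda_{k1}|\,e_{kl}$, where $0<e_{kl}\le1$. For fixed $l$, $e_{kl}\to1$ as $m\to\infty$, uniformly in $k>m$. Moreover,
\[
N_m(r)\le\frac{Q(r)^{m+1}}{m+1},\qquad \lim_{m\to\infty}N_m(r)^{1/m}=Q(r).
\]
\end{lemma}

\begin{proof}
For $k>m$, evaluating the products gives
\[
\Lambda_{kl}=(-1)^{m-l}\frac{(k+m)!}{(k-m-1)!\,(m+l)!\,(m-l)!}\cdot\frac{2l}{k^2-l^2}.
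\]
The quotient $(k^2-1)/(k^2-l^2)$ is nonincreasing in $k$ and tends to $1$. Therefore
\[
\frac{(m+1)!\,(m-1)!}{(m+l)!\,(m-l)!}\le e_{kl}\le\frac{(m+2)!\,m!}{(m+1+l)!\,(m+1-l)!}\le1,
\]
which proves the assertions about $e_{kl}$. By \eqref{eq:negbin},
\[
N_m(r)=\frac{Q(r)^{m+1}}{m+1}\cdot\frac1{4^{m+1}}\binom{2m+2}{m}\cdot\mathbb E\,\frac{m(m+2)}{k^2-1},
\]
where $\mathbb E$ is the mean over $k>m$ with weights proportional to $r^k(k+m)!/(k-m-1)!$. The last two factors are at most $1$, and the first of them is of order $m^{-1/2}$. Differentiating \eqref{eq:negbin} gives $\mathbb E\,k=(m+1)(1+r)/(1-r)$. So, by Jensen's inequality, the last factor stays bounded away from $0$ for fixed $r$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $0<R<e^\pi$ there is a delta series $H$, univalent in $|w|<R$, such that $H\circ c$ is not TP. Consequently, for every $\rho>e^{-\pi}$ the total positivity in Corollary \ref{cor:hat} fails for some $f$. Likewise, $r_0$ cannot be replaced in Theorem \ref{thm:harm} by any $r\in(r_0,1)$.
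\end{theorem}

\begin{proof}
We may assume that $R>1$. We perturb the curve for which Gr\"otzsch's inequality is an equality.

\emph{Step 1: the extremal curve.}
Let $H_0(w)=\kappa(e^{-\pi}w)$, which is univalent in $|w|<e^\pi$ and omits exactly $[1/4,\infty)$. Let $\chi_0$ and $\omega_0$ be the maps in the proof of Lemma \ref{lem:conf}, and let $F_j$ and $\beta_{jk}$ belong to $\chi_0$. The continuum $E$ is now a ray of the positive axis, and \eqref{eq:r0} forces $E=[1/r_0,\infty]$. By reflection, $\omega_0$ maps $(e^{-\pi},1)$ increasingly onto $(r_0,1)$. For $s\in(e^{-\pi},1/R)$, to be chosen in Step 3, put
\[
r_*:=\omega_0(s)\in(r_0,1),\qquad a:=H_0(s)=\chi_0(r_*),\qquad y(z):=\frac1{\chi_0(z)-a}=\sum_{k\ge1}y_kz^{-k}.
\]
The only singularity of $y$ in $|z|>r_0$ is a simple pole at $r_*$. So, for a fixed $r_1\in(r_0,r_*)$,
\begin{equation}\label{eq:yk}
y_k=\sigma r_*^k+O(r_1^k),\qquad\sigma\in\mathbb R\setminus\{0\}.
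\end{equation}

\emph{Step 2: the perturbed curves.}
For real $\varepsilon$, the map $J_\varepsilon(u)=u+\varepsilon/(u-a)$ is univalent in $|u-a|>|\varepsilon|^{1/2}$. For small $\varepsilon$, the function $\chi_\varepsilon:=J_\varepsilon\circ\chi_0=\chi_0+\varepsilon y$ is the exterior map of the symmetric Jordan curve $\Gamma_\varepsilon=J_\varepsilon(H_0(\T))$. Let $H_\varepsilon$ be the conformal map of the unit disc onto the interior of $\Gamma_\varepsilon$ with $H_\varepsilon(0)=0$ and $H_\varepsilon'(0)>0$. It has real coefficients. We claim that, for small $\varepsilon$, it extends univalently to $|w|<R$.

Fix $s<s_1<s_2<1/R$. For small $\varepsilon$, the map $G_\varepsilon:=J_\varepsilon\circ H_0$ is univalent on $s_1\le|w|\le1/s_1$ and sends $\T$ onto $\Gamma_\varepsilon$. The closed region bounded by $G_\varepsilon(s_1\T)$ lies in $H_0(\{|w|<s_2\})$. By Carath\'eodory's kernel theorem, $H_\varepsilon\to H_0$ locally uniformly in the unit disc, so the latter set lies in $H_\varepsilon(\{|w|<1/R\})$ for small $\varepsilon$. Hence $\nu:=G_\varepsilon^{-1}\circ H_\varepsilon$ maps $1/R<|w|\le1$ injectively into $s_1<|w|\le1$, and $\T$ onto $\T$. Extend $\nu$ by reflection. Then $G_\varepsilon\circ\nu$ continues $H_\varepsilon$ and maps $1<|w|<R$ injectively into the exterior of $\Gamma_\varepsilon$. This proves the claim.

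\emph{Step 3: the choice of $s$.}
Let $\mathcal B$ be the space of sequences with $\|v\|=\sum_jj|v_j|<\infty$. A matrix $Z$ acts on $\mathcal B$ with norm $\sup_ll^{-1}\sum_jj|Z_{jl}|$. Finite matrices and vectors are extended by zeros. By \eqref{eq:faber}, the matrix $B=(\beta_{jk})$ satisfies $\|B\|\le r_0\sum_jj^2r_0^j<1/2$. The vector $\xi$ with entries $\xi_j=jy_j=F_j'(a)$ belongs to $\mathcal B$. Put
\[
P:=\sum_{l\ge1}(-1)^{l-1}l\,\big((I-B)^{-1}\xi\big)_l .
\]
This is a nonzero bounded linear functional applied to $\xi$. Thus $P=\sum_j\gamma_jF_j'(a)$, where the numbers $\gamma_j=O(j)$ do not depend on $s$ and are not all zero. Differentiating \eqref{eq:faber}, we find
\[
\chi_0'(r_*)\,P=\sum_{j\ge1}j\gamma_jr_*^{j-1}-\sum_{k\ge1}k\Big(\sum_{j\ge1}\gamma_j\beta_{jk}\Big)r_*^{-k-1}.
\]
The right-hand side is a nonzero Laurent series in $r_*$, convergent for $r_0<|r_*|<1$. Its zeros are isolated, so we can fix $s$, as close to $e^{-\pi}$ as we wish, with $P\ne0$.

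\emph{Step 4: a negative determinant.}
Since $Q(r_*)>1$, we can fix $r_2\in(r_*,1)$ with $Q(r_2)<Q(r_*)^2$. We have
\[
\frac{\chi_\varepsilon(z)-\chi_\varepsilon(\zeta)}{\chi_0(z)-\chi_0(\zeta)}=1-\varepsilon\,y(z)y(\zeta).
\]
By \eqref{eq:grunsky} and Cauchy's estimates on $|z|=|\zeta|=r_2$, the coefficients \eqref{eq:faber} of $\chi_\varepsilon$ are
\[
\beta_{jk}+\varepsilon\,jy_jy_k+O(\varepsilon^2jr_2^{j+k}),
\]
uniformly in $j$ and $k$. So the matrix of Lemma \ref{lem:fail} for $H_\varepsilon$ is
\[
X_m(\varepsilon)=X_m(0)+Y_m(\varepsilon)+\varepsilon\,\xi^{(m)}(\eta^{(m)})^T,\qquad
\eta^{(m)}_l=y_l+\sum_{k>m}y_k\Lambda_{kl}\quad(l\le m),
\]
where $\xi^{(m)}$ is the truncation of $\xi$ and $Y_m(\varepsilon)$ comes from the error term. Lemma \ref{lem:Lambda} gives three facts.
\begin{enumerate}
\item[(i)] For $j,l\le m$, $|X_m(0)_{jl}-\beta_{jl}|\le jr_0^j\,l\,N_m(r_0)\le jr_0^j\,l/(m+1)$. Together with \eqref{eq:faber}, this shows that $\|X_m(0)-B\|\to0$.
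\item[(ii)] $\|Y_m(\varepsilon)\|=O\big(\varepsilon^2(1+N_m(r_2))\big)$, uniformly in $m$.
\item[(iii)] The numbers $(-1)^{m-1}\eta^{(m)}_l/(\sigma N_m(r_*))$ are $O(l)$, uniformly in $m$, and tend to $(-1)^{l-1}l$ for fixed $l$. Here we use \eqref{eq:yk}, $N_m(r_*)\to\infty$ and $N_m(r_1)/N_m(r_*)\to0$.
\end{enumerate}
Now take
\[
\varepsilon_m:=\frac{2(-1)^{m-1}}{\sigma P\,N_m(r_*)}\longrightarrow0 .
\]
By the choice of $r_2$, $N_m(r_2)/N_m(r_*)^2\to0$. So, by (i) and (ii), the real matrices $Z_m:=X_m(0)+Y_m(\varepsilon_m)$ tend to $B$ in norm. For large $m$ we have $\|Z_m\|<1$, and hence $\det(I-Z_m)>0$. By (iii) and dominated convergence,
\[
\frac{\det(I-X_m(\varepsilon_m))}{\det(I-Z_m)}=1-\varepsilon_m(\eta^{(m)})^T(I-Z_m)^{-1}\xi^{(m)}\longrightarrow1-2=-1 .
\]
Thus Lemma \ref{lem:fail} applies to $H=H_{\varepsilon_m}$ for large $m$, and by Step 2 this proves the first assertion. For the second one, take $R=1/\rho$ and $f(w)=H(Rw)$, and use Proposition \ref{prop:basic}. Finally, given $r\in(r_0,1)$, choose $s$ in Step 3 so that $r_*<r$. For large $m$, the map $\chi_{\varepsilon_m}$ is univalent in $|z|>r$, while Lemma \ref{lem:fail} gives a nonzero harmonic polynomial of degree at most $m$ with more than $2m$ zeros on $\chi_{\varepsilon_m}(\T)$.
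\end{proof}

\section{Sheffer bases and convolution semigroups}\label{sec:sheffer}

Let $f$ be a delta series and $g$ a real series with $g(0)>0$. The \emph{Sheffer sequence} $(s_n)$ is generated by $g(t)e^{xf(t)}=\sum_ns_n(x)t^n/n!$. Up to positive diagonal factors, its coefficient matrix is the \emph{Riordan array} $\mathcal R(g,f):=([t^i]gf^j)_{i,j\ge0}$.

\begin{theorem}\label{thm:sheffer}
Suppose that $f$ and $g$ converge near $0$. For all sufficiently small $\rho>0$, the array
\[
\mathcal R(1+c,\rho c)\,\mathcal R(g,f)=\mathcal R\big((1+c)\,g(\rho c),\,f(\rho c)\big)
\]
is TP, and the Sheffer polynomials
\[
\widehat s_n(x)=\sum_{k=0}^n\frac{n!}{k!}\,\frac{2k+1}{2n+1}\binom{2n+1}{n-k}\rho^k\,s_k(x)
\]
form STP bases on $(0,\infty)$ in every degree. In particular, $\mathcal R(g,f)=\mathcal R_1^{-1}\mathcal R_2$ for two TP Riordan arrays $\mathcal R_1$ and $\mathcal R_2$.
\end{theorem}

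\begin{proof}
Rescaling columns, we may assume that $g(0)=f'(0)=1$ and consider $\mathcal R(G\circ c,H\circ c)$, where $H(w)=f(\rho w)/\rho$ and $G(w)=(1+w)g(\rho w)$. Its leading principal minors are equal to $1$. By Theorem \ref{thm:cryer} b) and Lemma \ref{lem:int}, it suffices to prove that, for small $\rho$ and all $m$,
\begin{equation}\label{eq:goal}
\det\big(\im(GH^{j-1})(e^{\ii\theta_l})\big)_{1\le j,l\le m}\ \text{ has the sign of $\Sigma$ on }\Theta_m .
\end{equation}

As $\rho\to0$, $H(w)\to w$ locally uniformly in $\mathbb C$, and $H$ is univalent in a disc whose radius tends to $\infty$. So the radius $r$ of Lemma \ref{lem:conf} tends to $0$. The case $j=1$ of \eqref{eq:faber} gives $|b_k|\le br^{k+1}$ for $k\ge1$, and the convergence of $H(\T)$ to $\T$ then forces $b\to1$ and $b_0\to0$. Hence $\chi(z)$ and $w(z):=H^{-1}(\chi(z))$ tend to $z$ locally uniformly in $\mathbb C\setminus\{0\}$.

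Put $u_*=H(-1)=\chi(-1)$. Since $G/(H-u_*)\to1$ locally uniformly, we can write
\[
G(w(z))=(\chi(z)-u_*)\exp\sum_{k\in\mathbb Z}\lambda_kz^k,
\]
where the $\lambda_k$ are real and the Laurent series tends to $0$ locally uniformly in $\mathbb C\setminus\{0\}$. The function $V(z):=\exp\sum_{k\ge1}(\lambda_{-k}-\lambda_k)z^{-k}$ therefore tends to $1$ uniformly in $|z|\ge r_0/2$. On $\T$ we have
\begin{equation}\label{eq:WH}
G(w(z))=\Omega(z)\,V(z)\,(\chi(z)-u_*),\qquad \Omega(z):=\exp\Big(\lambda_0+\sum_{k\ge1}\lambda_k(z^k+z^{-k})\Big)>0 .
\end{equation}

Let $E_j$ be the polynomial of degree $j$ for which $T_j(z):=E_j(\chi(z))-z^j/V(z)$ vanishes at $\infty$. It is real, with leading coefficient $b^{-j}$. Cauchy's formula in the exterior of $\chi(\frac{r_0}2\T)$ gives, for $|z|=r_0$,
\[
T_j(z)=\frac1{2\pi\ii}\int_{|\zeta|=r_0/2}\zeta^j\left(\frac{\chi'(\zeta)}{V(\zeta)(\chi(\zeta)-\chi(z))}-\frac1{\zeta-z}\right)d\zeta ,
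\]
where the subtracted term has integral zero. The expression in parentheses tends to $0$ uniformly. By the maximum principle, $T_j\to0$ uniformly in $|z|\ge r_0$ and in $j$. In particular, the numbers $E_j(u_*)=(-1)^j/V(-1)+T_j(-1)$ are uniformly bounded. Define
\[
\varphi_j(z):=V(z)\big(E_j(\chi(z))-E_j(u_*)\big)+E_j(u_*)=z^j+V(z)T_j(z)-(V(z)-1)E_j(u_*).
\]
The function $\varphi_j(z)-z^j$ has real coefficients and vanishes at $\infty$. For small $\rho$ and all $j$, it is bounded by $1$ in $|z|\ge r_0$. By Cauchy's estimates, Proposition \ref{prop:cheb} b) applies to the $\varphi_j$. By \eqref{eq:WH}, on $\T$ we have $\Omega\im\varphi_j=\im(G\,P_{j-1}(H))$, where
\[
P_{j-1}(u)=\frac{E_j(u)-E_j(u_*)}{u-u_*}
\]
is a real polynomial of degree $j-1$ with positive leading coefficient. This proves \eqref{eq:goal}.

The formula for $\widehat s_n$ follows from $[t^n](1+c)c^k=\frac{2k+1}{2n+1}\binom{2n+1}{n-k}$, and the STP property follows as in Proposition \ref{prop:basic}. The case $g=1$, $f=t$ shows that $\mathcal R_1=\mathcal R(1+c,\rho c)$ is TP.
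\end{proof}

The method also gives an infinite-dimensional family of convolution semigroups that are TP in time and space, the property studied in \cite{Karlin,Simon}.

\begin{corollary}
Let $H$ be a delta series that is univalent in $|w|<e^\pi$, and let $f=H\circ c$. For $x>0$, the function $\lambda\mapsto e^{xf(-\lambda)}$ is the Laplace transform of a compound Poisson law. Apart from its atom at $0$, this law has a density $K(x,y)$, and the kernel $K$ is TP on $(0,\infty)^2$.
\end{corollary}

\begin{proof}
If $G$ has real coefficients and is analytic near the closed unit disc, then $G(c(t))-G(-1)=O(|t|^{-1/2})$ at infinity. So Cauchy's formula in the slit plane gives
\begin{equation}\label{eq:stieltjes}
G(c(t))=G(-1)+\frac1\pi\int_{1/4}^\infty\frac{\im G(c(v+\ii0))}{v-t}\,dv .
\end{equation}
For $G=H$ the numerator is positive. Hence $f(-\lambda)=\int_0^\infty(e^{-\lambda y}-1)\nu(y)\,dy$, with the positive integrable function $\nu(y)=\pi^{-1}\int_{1/4}^\infty e^{-vy}\im f(v+\ii0)\,dv$. For $G=e^{xH}$ we obtain the continuous density $K(x,y)=\pi^{-1}\int_{1/4}^\infty e^{-vy}\im e^{xf(v+\ii0)}\,dv$.

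For $s>0$ let $f_s(t)=f(t-s)-f(-s)$. By \eqref{eq:stieltjes}, for $n\ge1$,
\[
[t^n]f_s^j=\frac1\pi\int_{1/4}^\infty\im\big(f(v+\ii0)-f(-s)\big)^j\,(v+s)^{-n-1}\,dv .
\]
Here $v=1/\tau(\theta)$, so $(v+s)^{-1}$ decreases with $\theta$, as $\tau$ does. Subtracting a real constant from $H$ does not change the determinant \eqref{eq:tofaber}. The proof of Theorem \ref{thm:main} therefore shows that $f_s$ is TP. For $n\ge1$, its polynomials are $e^{-xf(-s)}\int_0^\infty y^ne^{-sy}K(x,y)\,dy$. By Proposition \ref{prop:basic}, the kernel
\[
(x,n)\longmapsto\int_0^\infty\frac{s^{n+1}y^n}{n!}e^{-sy}K(x,y)\,dy
\]
is TP. With $n=\lfloor sy_0\rfloor$ and $s\to\infty$, it converges to $K(x,y_0)$, because $K(x,\cdot)$ is continuous and integrable.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Abel polynomials with either sign of the parameter.}
For $\alpha>0$ the Abel bases of degree at least two are not TP on $(0,\infty)$. The inverse of $ue^{\alpha u}$ is univalent in $|t|<1/(e|\alpha|)$. By Theorem \ref{thm:main}, the constant $1$ and the polynomials
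\[
\sum_{k=1}^n\frac{(n-1)!}{(k-1)!}\binom{2n}{n-k}A_k^\alpha(x),\qquad n\ge1,
\]
form STP bases on $(0,\infty)$ whenever $|\alpha|\le e^{-\pi-1}$.

\medskip\noindent
\textbf{Series outside the PF criteria.}
Let $H(w)=w+\sum_{k\ge2}h_kw^k$, where the $h_k$ are any real numbers with $\sum_kk|h_k|e^{\pi(k-1)}\le1$. Then $|H'-1|<1$ in $|w|<e^\pi$, so $H$ is univalent there and $f=H\circ c$ is TP.

Take, for instance, $H(w)=w+\varepsilon w^3$ with $0<|\varepsilon|\le e^{-2\pi}/3$. Each of the four criteria in the Introduction requires $f'$ or $(f^{-1})'$ to be meromorphic in the plane. As $f$ is algebraic, $f$ or $f^{-1}$ would then be rational. But $f$ is nonconstant and bounded in the slit plane, and $f^{-1}\circ H=\kappa$ is impossible for a rational $f^{-1}$, since $H$ has degree $3$ and $\kappa$ has degree $2$. So none of these criteria applies to $f$.

\medskip\noindent
\textbf{Two deformations that do not suffice.}
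The operator $(1+\lambda D)^{2n}$ in Theorem \ref{thm:group} cannot be replaced by the Abel shift $e^{n\lambda D}$. If $f^{-1}(u)=u/(1+u^2)$, the deformed series has inverse $ue^{-\lambda u}/(1+u^2)$. The inverse of a nonsingular TP matrix has checkerboard signs, so total positivity would make all the coefficients of $ue^{\lambda u}/(1+u^2)$ nonnegative. This contradicts Pringsheim's theorem, for every $\lambda$.

The operator cannot be replaced by $(1+\lambda D)^n$ either. If $f^{-1}(u)=u+u^3$, the deformed series is the inverse of $(u+u^3)/(1+\lambda u)$. For $\lambda>0$ this function maps $[0,\infty)$ onto itself with positive derivative. Its inverse is thus analytic along $[0,\infty)$ without being entire, and by Pringsheim's theorem it has a negative coefficient.

\section{Conclusions and final remarks}

The Abel and Touchard bases belong to a class that is much larger than the PF criteria suggest. The TP series include $H\circ c$ for every delta series $H$ univalent in $|w|<e^\pi$, and no smaller disc suffices. They generate the group of all convergent delta series, and each of them is a limit of series whose total positivity survives all small analytic perturbations in the sense of Corollary \ref{cor:stable}.

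We have not given a test that decides the total positivity of an arbitrary single series, nor subtraction-free formulas for the bidiagonal factorizations of the new bases. The Neville multipliers of $L(H\circ c)$ are the positive numbers
\[
m_{i,j}=\frac{\Delta_{i-j,j}\,\Delta_{i-j-1,j-1}}{\Delta_{i-j,j-1}\,\Delta_{i-j-1,j}},\qquad i>j,\quad\Delta_{n,0}:=1
\]
(see \cite{GP}), and they do not depend on the collocation nodes. When $H$ has rational coefficients they can be computed once in exact arithmetic, after which the procedure of \cite{KMRR} and \cite{Koev} applies. It remains open whether the positive integrals \eqref{eq:int} lead to a floating point algorithm that computes them to high relative accuracy.

\end{document}
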